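# Gradient filtering changes the rate of identification on the stability boundary

Claude

*Autonomous unpublished manuscript*

Three stochastic approximation algorithms are analysed for a single input–single output system whose poles lie in the closed unit disc and are simple on the unit circle. The input and the noise are i.i.d. with all moments finite. Suppose that the order is at least two and that the only pole on the circle is 1. Then the plain gradient algorithm with non-increasing stepsizes cannot converge faster than $1/\log k$, for almost every initial estimate, provided that no step is an exact projection. This order is attained. On the same systems one gradient filter (heavy-ball momentum) gives the rate $k^{-1/2+\epsilon}$ for any prescribed $\epsilon>0$. With two filters and averaging, the estimate is within $o(k^{-1/2})$ of least squares for every system of the class. The filter coefficients do not depend on the system.

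## 1. Introduction

We estimate $\hat\theta$ in the regression $y(k+1)=\hat\theta^T\psi_k+e(k+1)$, where $\psi_k$ collects past outputs and inputs. The prediction error and the correction direction are

$$\varepsilon(k+1)=y(k+1)-\theta(k)^T\psi_k,\qquad \eta(k+1)=\psi_k\,\varepsilon(k+1).$$

The algorithm with no filtering is

$$(*)\qquad \theta(k+1)=\theta(k)+\tau(k)\eta(k+1).\tag{1}$$

The other two algorithms use the filtered directions

$$d_j(k+1)=d_j(k)+p_j(k)\big(\eta(k+1)-d_j(k)\big),\qquad d_j(0)=0,\tag{2}$$

and have the form

$$\begin{aligned}(**)\qquad&\theta(k+1)=\theta(k)+\tau_1(k)d_1(k+1),\\ (***)\qquad&\theta(k+1)=\theta(k)+\tau_1(k)d_1(k+1)+\tau_2(k)d_2(k+1).\end{aligned}\tag{3}$$

Algorithm (\*\*) is the heavy-ball method [13]. Gondzio [6] studied (\*) and the variant of (\*\*) that moves along $d_1(k)$. He proved by Ljung's method [10] that both converge with probability 1 (w.p.1) for stable systems. He observed that filtering helped in a simulated system with a pole at about $0.994$, and left open how to choose the filter a priori.

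We show that on the stability boundary, filters chosen a priori change the order of convergence. For a system of order at least two with an integrator (Section 3.1) we obtain the following.

| Algorithm | Error | Result |
|---|---|---|
| no filter, best non-increasing stepsizes without exact projections, almost every start | order $1/\log k$ | Theorem 1 |
| one filter | $O(k^{-1/2+\epsilon})$ | Theorem 2 |
| two filters, averaged | least-squares error $+\,o(k^{-1/2})$ | Theorem 3 |

The last line holds for every marginally stable system.

For least squares, the theory of autoregressions with unit roots is classical [2, 3]. We know of no comparable result for a gradient algorithm. Ljung's method and the finite-time theory of [4] need an ergodic regressor. The closest positive result is that of Jain, Kowshik, Nagaraj and Netrapalli [8]. They attain the least-squares rate with gradient steps by replaying data buffers longer than the mixing time, which is infinite here. The analysis of momentum in [9] allows nonstationary data, but assumes uniform excitation by the normalized regressors, which fails here. The consistency theory for the gain $1/\sum|\psi_t|^2$ (see [16]) needs a condition number of at most logarithmic growth, whereas here it grows like $k$. In stationary problems momentum is known to act as a rescaled stepsize [17], or to shorten the transient without changing the limit law [15].

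Several ingredients are borrowed: the Poisson equation [1], the energy inequality for (\*) [7], the change of variables (18) [5], and averaging of the iterates [14]. Sums of gradient filters were proposed for neural networks in [11, 12]. The bias of constant-stepsize gradient methods on autoregressive data is noted in [8].

Section 2 prepares a replacement for the ordinary differential equation method. Section 3 applies it to the algorithms.

## 2. Averaging method for a growing regressor

Let

$$\psi_{t+1}=A\psi_t+Bw_{t+1},\tag{4}$$

with nonrandom $\psi_0$, and let $\mathcal G_t=\sigma(w_1,\dots,w_t)$. We assume:

A1: The $w_t$ are i.i.d., with mean zero, nonsingular covariance $\Sigma$ and all moments finite.

A2: The pair $(A,B)$ is controllable. The eigenvalues of $A$ lie in the closed unit disc, and those on the circle, $\rho_1,\dots,\rho_r$, are simple.

Let $v_j$ be unit eigenvectors for $\rho_j$. Then

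$$\psi_t=\sum_{j=1}^r\zeta_j(t)v_j+\psi_t^\circ,\qquad \zeta_j(t+1)=\rho_j\zeta_j(t)+\ell_jw_{t+1},\qquad \ell_j\ne0.\tag{5}$$

Here $|\psi^\circ_t|\le CR_t$, where $R_t=1+\sum_{h=1}^t\varrho^{t-h}|w_h|$ for some $\varrho\in(0,1)$. Put $\zeta_{\min}(t)=\min_j|\zeta_j(t)|$.

The *fast space* $\mathcal F$ is spanned by the real and imaginary parts of the $v_j$. The *slow space* is $\mathcal S=\mathcal F^\perp$. We write $x=x^{\rm f}+x^{\rm s}$ accordingly, and set $\varphi_t=\psi_t^{\rm f}$, $\xi_t=\psi_t^{\rm s}$. Since $A\mathcal F\subset\mathcal F$,

$$\xi_{t+1}=A_{\rm s}\xi_t+B_{\rm s}w_{t+1},\qquad|\xi_t|\le CR_t,\tag{6}$$

where $A_{\rm s}$ is stable and $(A_{\rm s},B_{\rm s})$ is controllable. Hence the stationary covariance $G$ of $\xi_t$ is positive definite on $\mathcal S$.

*Stage* $i$ is the time interval $[K,2K]$ with $K=2^i$. A star denotes the maximum over the stage, and unspecified sums run over the stage. Inequalities are asserted w.p.1 for all large stages. The constants $C,c>0$ are nonrandom and may vary.

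We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\delta>0$, w.p.1, $|X|\le K^\delta Y$ for all large $K$, uniformly in the time indices of the stage. Interval lengths are rounded up.

LEMMA 1. (a) *Let $\nu_t$ be martingale differences with bounded moments of every order. Let $a_t$ be adapted for $t\ge t_0$, possibly depending on $t_0,t_1$. Then*
$$\sum_{t=t_0}^{t_1-1}a_t\nu_{t+1}\prec\Big(\sum_{t=t_0}^{t_1-1}|a_t|^2\Big)^{1/2}.$$

(b) *We have $R_t\prec1$, $\psi_t\prec\sqrt K$ and $\zeta_j(t+h)-\rho_j^h\zeta_j(t)\prec\sqrt h$. On every interval of length $N\ge\sqrt K$ in the stage, $\sum R_t^2\le CN$.*

(c) *For $M\ge1$, let $L$ count the times $t\in[t_0,t_0+N)$ with $\zeta_{\min}(t)\le M$. Then $E(L^q\mid\mathcal G_{t_0})\le C_q(M\sqrt N)^q$ for every $q\ge1$. In particular, $L\prec M\sqrt N$.*

(d) *If $\zeta_{\min}(t)\ge K^{1/4}$, then $\sum_{h=0}^{r-1}(\varphi_{t+h}^Tz)^2\ge c\,\zeta_{\min}(t)^2|z|^2$ for all $z\in\mathcal F$.*

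The proof is in the Appendix. The next lemma bounds the averaging error by *second* differences of the estimates, which are the quantities that a filter makes small.

LEMMA 2. *Let $x_t$ be adapted. Put $\|x\|_K=|x^{\rm s}|+\sqrt K|x^{\rm f}|$, and $\Delta^2x_t=x_{t+1}-2x_t+x_{t-1}$ for $K<t<2K$. Then*

$$\sum_{t=t_0}^{t_1-1}\big(\xi_t\psi_t^Tx_t-Gx_t^{\rm s}\big)\prec\Big(\sum\|x_t\|_K^2\Big)^{1/2}+\sum\|\Delta^2x_t\|_K.\tag{7}$$

Proof. The map $\mathcal AY=A_{\rm s}YA^T$ has spectral radius below 1. Put
$$\mathcal R=(I-\mathcal A)^{-1},\qquad D=\mathcal R(B_{\rm s}\Sigma B^T),\qquad Y_t=\xi_t\psi_t^T-D.$$
Since $A^T$ coincides with $A_{\rm s}^T$ on $\mathcal S$, we have $Dx^{\rm s}=Gx^{\rm s}$. The sum of $Dx_t^{\rm f}$ satisfies (7) by the Schwarz inequality. It remains to bound $\sum Y_tx_t$.

By (4) and (6),
$$Y_t=\mathcal R(Y_t-Y_{t+1}+M_{t+1}),$$
$$M_{t+1}=A_{\rm s}\xi_t(Bw_{t+1})^T+B_{\rm s}w_{t+1}(A\psi_t)^T+B_{\rm s}(w_{t+1}w_{t+1}^T-\Sigma)B^T.$$
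We have $Y_ta\prec\|a\|_K$ uniformly in $a$. The same bound holds for the coefficients of the entries of $w_{t+1}$ and $w_{t+1}w_{t+1}^T-\Sigma$ in $M_{t+1}$. It is preserved by $\mathcal R=\sum_h\mathcal A^h$, because $\|(A^T)^ha\|_K\le C\|a\|_K$.

Summation by parts expresses $\sum Y_tx_t$ through two boundary terms, the martingale $\sum(\mathcal RM_{t+1})x_t$, and $\sum(\mathcal RY_t)(x_t-x_{t-1})$. Apply it again to the last sum. This gives two more boundary terms, the martingale $\sum(\mathcal R^2M_{t+1})(x_t-x_{t-1})$, and $\sum(\mathcal R^2Y_t)\Delta^2x_{t-1}$. Lemma 1(a) now gives (7). ■

LEMMA 3. *Let $0<p\le1/10$, $\tau>0$ and $\tau|\varphi|^2\le p/2$. Put*
$$s=\varphi^T(z-q),\qquad z'=z-\tau s\varphi,\qquad q'=(1-p)(q-\tau s\varphi).$$
*Then*
$$|z'|^2+|q'|^2\le|z|^2+|q|^2-\tfrac18\big(\tau s^2+\tau(\varphi^Tz)^2+p|q|^2\big).$$

Proof. Expanding the squares shows that the decrease is at least
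$$(2-p)(\tau s^2+p|q|^2)-4\tau|s||\varphi^Tq|.$$
The subtracted term is at most $\frac32\tau s^2+\frac43p|q|^2$, so the decrease is at least $\frac25\tau s^2+\frac12p|q|^2$. Finally, $\tau(\varphi^Tz)^2\le2\tau s^2+p|q|^2$. ■

## 3. Analysis of the algorithms

### 3.1. The problem formulation

Consider the system

$$y(k)+\hat a_1y(k-1)+\dots+\hat a_ny(k-n)=\hat b_1u(k-1)+\dots+\hat b_lu(k-l)+e(k)\tag{8}$$

with fixed initial values. The case $l=0$ is allowed. The sequences $e$ and $u$ are mutually independent and i.i.d., with zero means, positive variances and all moments finite. Put $\sigma^2=Ee(k)^2$ and

$$\hat\theta=(\hat a_1,\dots,\hat a_n,\hat b_1,\dots,\hat b_l)^T,\qquad \psi_k=(-y(k),\dots,-y(k-n+1),u(k),\dots,u(k-l+1))^T.$$

The system is *marginally stable* if the roots of $z^n+\hat a_1z^{n-1}+\dots+\hat a_n$ lie in the closed unit disc and those on the circle are simple. This includes the stable systems. It *has an integrator* if, in addition, $1$ is a root and is the only root on the circle.

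For a marginally stable system, $\psi_k$ satisfies (4), A1 and A2 with $w_k=(e(k),u(k))^T$. Controllability holds because $e$ and $u$ can give arbitrary values to the last $n$ outputs and $l$ inputs.

We write $x_t=\theta(t)-\hat\theta$ and $\theta_0=\theta(0)$, and often put time arguments in subscripts.

### 3.2. The algorithm with no filtering

THEOREM 1. *Let system* (8) *have an integrator and let $n\ge2$. In algorithm* (\*), *let the stepsizes be positive and non-increasing. The stepsize $\tau(k)$ may depend on the data up to time $k$, but not on $\theta_0$.*

1° *If $\liminf k\tau(k)>0$ w.p.1, then for every $\theta_0$ the sequence $\theta(k)$ is unbounded w.p.1.*

2° *Suppose that w.p.1 no step is an exact projection, that is, $\tau(k)|\psi_k|^2\ne1$ for all $k$. Then for Lebesgue-almost every $\theta_0$,*
$$\limsup_{k\to\infty}\,(\log k)\,|\theta(k)-\hat\theta|\ge\delta_0\quad\text{w.p.1},$$
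*where $\delta_0>0$ depends only on the system and on the laws of $e$ and $u$.*

3° *Let $\tau(k)=C_0/(2^i(i+1))$ for $2^i\le k<2^{i+1}$, where $C_0\lambda_{\min}(G)\ge3$. Then for every $\theta_0$, $|\theta(k)-\hat\theta|=O(1/\log k)$ w.p.1.*

Part 1° covers all the stepsizes admitted in [6], and the stepsizes $k^{-a}$, $0<a<1$, used with averaging. Part 2° covers, for example, the gain $1/(1+\sum_{t\le k}|\psi_t|^2)$.

The plan of the proof is as follows:

— we compute the motion of $x^{\rm s}$ in a stage with moderate stepsizes;

— we show that bounded estimates force infinitely many such stages;

— we find a bias of fixed sign, so that a small error requires a small total gain;

— we show that such a gain cannot remove the initial error fast enough.

Proof of Theorem 1. Here $r=1$ and $v_1=n^{-1/2}(1,\dots,1,0,\dots,0)^T$. The process $\zeta=\zeta_1$ is a random walk, and $|\psi_{t+1}-\psi_t|\le CR_{t+1}$. We identify $\mathcal F$ with $\mathbb R$. Put
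$$s_t=\psi_t^Tx_t,\qquad g_t=\tau_t|\psi_t|^2,\qquad\chi_{t+1}=(\psi_{t+1}-\psi_t)^Tx_{t+1}.$$
Then $\varepsilon_{t+1}=e_{t+1}-s_t$ and

$$s_{t+1}=(1-g_t)s_t+g_te_{t+1}+\chi_{t+1}.\tag{9}$$

For stage $i$ define
$$c_i=K\tau_K,\qquad P_i=K^{-1}\max_{K\le t\le2K}|\psi_t|^2,\qquad W_i=K^2\Big/\sum_{t=K}^{2K-1}|\psi_t|^2.$$
The Appendix shows that, for large $i$,

$$P_i,\,W_i\le i^{1/10},\qquad\sum_{j=i}^{2i}(P_j+W_j)\le Ci.\tag{10}$$

Call the stage *calm* if $c_iP_i\le1$. In a calm stage $g_t\le1$ and $c_i\le W_i$, so $\tau_t\prec1/K$.

*Step 1: motion in a calm stage.* When $g_t\le1$, expanding (1) gives

$$|x_{t+1}|^2\le|x_t|^2+\tau_t(e_{t+1}^2-s_t^2).\tag{11}$$

Suppose that $x_K\prec1$. Then $x_t\prec1$, $s_t\prec\sqrt K$ and $\sum\tau_ts_t^2\prec1$. Let
$$U_t=(I-(1-g_t)A_{\rm s})^{-1},\qquad m=E(B_{\rm s}w_1e_1).$$
We claim that

$$x^{\rm s}_{t_1}-x_K^{\rm s}=-\sum_{t=K}^{t_1-1}\tau_tU_t\big(g_tm+\xi_{t+1}\chi_{t+1}\big)+O_\prec(K^{-1/2}).\tag{12}$$

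Indeed, $x^{\rm s}_{t+1}-x^{\rm s}_t=\tau_t\xi_t(e_{t+1}-s_t)$. From (6) and (9),

$$\xi_ts_t=U_t(\xi_ts_t-\xi_{t+1}s_{t+1})+U_t\big((1-g_t)B_{\rm s}w_{t+1}s_t+g_t\xi_{t+1}e_{t+1}+\xi_{t+1}\chi_{t+1}\big).$$

By Lemma 1(a), the terms with $\xi_te_{t+1}$, $w_{t+1}s_t$ and $\xi_{t+1}e_{t+1}-m$ contribute $O_\prec(K^{-1/2})$.

Multiply the first term on the right by $\tau_t$ and sum by parts. The boundary terms are $O_\prec(K^{-1/2})$. Since $U_t$ is a bounded Lipschitz function of $g_t\in[0,1]$,
$$\tau_tU_t-\tau_{t-1}U_{t-1}\prec(\tau_{t-1}-\tau_t)+\tau_t^2\sqrt K.$$
The remaining sum is therefore
$$\prec\tau_K\sqrt K+\sqrt K\Big(\sum\tau_t^3\Big)^{1/2}\Big(\sum\tau_ts_t^2\Big)^{1/2}\prec K^{-1/2}.$$
This proves (12).

*Step 2: calm stages occur.* Work on the event $\sup_t|x_t|\le M_0$, where $M_0$ is any integer. Constants in this step may depend on $M_0$. By (9),
$$(g_t-1)|\varepsilon_{t+1}|\le|\varepsilon_{t+2}|+CR_{t+2}.$$
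Suppose that $g_t\ge g>2$ throughout $[K,K+N)$, where $N=K^{2/3}$. Summing over this interval and using $\varepsilon_t\prec\sqrt K$ gives $(g-2)\sum|\varepsilon_{t+1}|\le CN$.

On the other hand,
$$E(|\varepsilon_{t+1}|\mid\mathcal G_t)\ge\inf_sE|e_1-s|>0,$$
and $|\varepsilon_{t+1}|$ differs from its conditional mean by at most $|e_{t+1}|+E|e_1|$. By Lemma 1(a), the same sum is at least $cN$. Thus $g\le C$.

By Lemma 1(b) and monotonicity, it follows that $\tau_{2K}\le C/\zeta(K)^2$ whenever $K$ is large and $|\zeta(K)|\ge\sqrt K$.

For each $M\ge1$, the event
$$|\zeta(K)|\ge M\sqrt K,\qquad\max_{2K\le t\le4K}|\zeta(t)|\le\sqrt K$$
has a positive limiting probability by Donsker's theorem. By the Hewitt–Savage law it occurs for infinitely many stages w.p.1. At these stages $c_{i+1}\le C/M^2$ and $P_{i+1}\le1$. So bounded estimates imply $\liminf k\tau(k)=0$, which proves 1°. They also imply that infinitely many stages are calm.

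*Step 3: a small error forces a small gain.* Fix $\delta\in(0,1]$ and work on the event
$$\mathcal E(\theta_0)=\{\limsup_k(\log_2k)|x_k|<\delta\}.$$
The vector $\lambda=(-1,1,0,\dots,0)^T$ lies in $\mathcal S$, and $\lambda^T\xi_t=y(t)-y(t-1)$. Put
$$\tilde a(z)=(1+\hat a_1z+\dots+\hat a_nz^n)/(1-z).$$
This polynomial has no zeros in the closed unit disc, so it is positive on $[0,1]$. By (8), the covariance $\lambda^TA_{\rm s}^hm$ of $\lambda^T\xi_{t+h}$ and $e_t$ equals $\sigma^2$ times the $h$-th Taylor coefficient of $1/\tilde a$. Hence

$$\lambda^TU_tm=\sigma^2/\tilde a(1-g_t)\ge c.\tag{13}$$

Monotonicity gives $\sum_{t=K}^{2K-1}\tau_tg_t\ge c_{i+1}^2/(4W_i)$. So in a large calm stage, (12), (13) and Lemma 1(b) yield

$$c\,\frac{c_{i+1}^2}{W_i}\le\lambda^Tx_K-\lambda^Tx_{2K}+\frac{C\delta c_i}{i}+K^{-1/3}.\tag{14}$$

Since $c_i\le W_i\le i^{1/10}$, this gives $c_{i+1}\le Ci^{-2/5}$. By (10) the next stage is calm too. Step 2 now shows that all large stages are calm, and $c_i\to0$.

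Let $T=\sum_{i=I+1}^{2I}c_i$. Sum (14) over $I\le i<2I$; the first two terms on the right telescope. By the Schwarz inequality and (10),
$$T^2\le\Big(\sum_{i=I}^{2I-1}W_i\Big)\Big(\sum_{i=I}^{2I-1}\frac{c_{i+1}^2}{W_i}\Big)\le C\delta(1+T).$$
Thus $T\le C\sqrt\delta$ for all large $I$. Fix $\delta$ small enough, independently of the stepsizes. Then Lemma 1(b) gives

$$\sum_{t<k}\tau_t|\xi_t|^2\le\tfrac1{16}\log\log k+O(1).\tag{15}$$

Let $\Omega_0$ be the event that all large stages are calm and (15) holds. It does not depend on $\theta_0$, and we have shown that $\mathcal E(\theta_0)\subset\Omega_0$ up to a null set.

*Step 4: the initial error survives on $\Omega_0$.* Start the recursion $h_{t+1}=(I-\tau_t\psi_t\psi_t^T)h_t$ from a unit vector of $\mathcal S$, at a large time $k_0$ that is a power of 2. Write $a_t=h_t^{\rm f}$ and, in this step, $s_t=\psi_t^Th_t$.

Since $|h_{t+1}|^2=|h_t|^2-(2-g_t)\tau_ts_t^2$, we have $|h_t|\le1$ and $\sum_{t\ge k_0}\tau_ts_t^2\le1$. From $a_{t+1}=a_t-\tau_t\varphi_ts_t$ and $\varphi_ta_t=s_t-\xi_t^Th_t$ we get
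$$a_{t+1}^2\le a_t^2-\tfrac12\tau_ts_t^2+2\tau_t|\xi_t|^2|h_t|^2.$$
Therefore $J_t=|h_t|^2-4a_t^2$ satisfies $J_{k_0}=1$ and

$$J_{t+1}\ge(1-8\tau_t|\xi_t|^2)J_t-32\tau_t|\xi_t|^2a_t^2.\tag{16}$$

In each stage $\sum\tau_t\varphi_t^2a_t^2\prec1$. By Lemma 1(c), $|\varphi_t|\le K^{1/4}$ at only $O_\prec(K^{3/4})$ times. Hence $\sum\tau_t|\xi_t|^2a_t^2\prec K^{-1/4}$, uniformly in $k_0$.

By (15), the product $\Pi_k=\prod_{t=k_0}^{k-1}(1-8\tau_t|\xi_t|^2)$ is at least $c'/\log k$, with a random $c'>0$ independent of $k_0$. Divide (16) by $\Pi_{t+1}$ and sum. For large $k_0$ this gives
$$|h_k|^2\ge J_k\ge\Pi_k/2\ge c'/(2\log k).$$

Since $g_t\ne1$, the solution $h$ extends backwards to time 0. So the homogeneous solutions that are $O(1/\log k)$ form a proper subspace. For almost every realization in $\Omega_0$, the points $\theta_0$ for which $\mathcal E(\theta_0)$ occurs therefore lie in a proper affine subspace. Fubini's theorem proves 2°, with $\delta_0=\delta\log2$.

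*Step 5: proof of* 3°. By (10), all large stages are calm and $g_t\to0$. By (11), $x_t\prec1$. Convexity of the square gives
$$(x^{\rm f}_{t+1})^2\le(1-\tau_t\varphi_t^2)(x_t^{\rm f})^2+\tau_t(e_{t+1}-\xi_t^Tx_t)^2.$$
Lemma 1(c) with $M=K^{0.3}$ shows that $\sum\tau_t\varphi_t^2\ge K^{1/4}$ on every interval of length $K^{2/3}$. Thus $x_t^{\rm f}\prec K^{-1/6}$, and (12) implies
$$\max_{K\le t\le2K}|x_t-x_K^{\rm s}|\le C\big(|x_K^{\rm s}|/i+(1+P_i)/i^2\big).$$

Insert this in (12). We have $U_t\to(I-A_{\rm s})^{-1}$, and the law of large numbers gives $K^{-1}\sum\xi_{t+1}(\xi_{t+1}-\xi_t)^T\to(I-A_{\rm s})G$. Hence
$$x^{\rm s}_{2K}=\Big(I-\frac{C_0G+o(1)}{i}\Big)x_K^{\rm s}+O\Big(\frac{1+P_i}{i^2}\Big).$$
It follows that $(i+1)^2|x_{2K}^{\rm s}|\le i^2|x_K^{\rm s}|+C(1+P_i)$. By (10), $x_K^{\rm s}=O(1/i)$, and the same bound holds for $x_t$ throughout the stage. ■

### 3.3. The algorithms with filtering

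The coefficients are constant for $K\le k<2K$, where $K=2^i$:

$$\begin{aligned}(**)\quad&\tau_1=K^{-1+\gamma},\quad p_1=K^{-1/2+\gamma},&&0<\gamma\le\tfrac1{100};\\ (***)\quad&\tau_1=K^{-13/10},\quad p_1=K^{-1/4},\quad\tau_2=p_2=K^{-1+\gamma},&&\gamma=\tfrac1{100}.\end{aligned}\tag{17}$$

We first reduce both analyses to an estimate in the fast space. For (\*\*), omit all terms with index 2. Put $\tau=K^{-1+\gamma}$, $\mu=\tau_1p_1$ and

$$q_t=\frac{\tau_1(1-p_1)}{p_1}\,d_1(t),\qquad z_t=x_t+q_t.\tag{18}$$

Within a stage,

$$z_{t+1}=z_t+\tau_1\eta_{t+1}+\tau_2d_2(t+1),\qquad q_{t+1}=(1-p_1)(q_t+\tau_1\eta_{t+1}).\tag{19}$$

Let $S_t=|z_t^{\rm s}|+|q_t^{\rm s}|+|d_2^{\rm s}(t)|$. This quantity changes by a bounded factor when the coefficients switch to those of the next stage.

LEMMA 4. *Let $\kappa$ be a fixed power of $K$ between $K^{-1/2}$ and $K^{-7/15}$. Suppose that $F_t\ge0$ changes by a bounded factor when the coefficients switch, and that*

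$$|x_t^{\rm f}|+\sqrt K\sum_j\tau_jp_j|d_j^{\rm f}(t)|\le CF_t,\tag{20}$$

$$F^*\le CF_K+\Gamma,\qquad F_{2K}\le o(1)F_K+\Gamma,\qquad \Gamma\prec\kappa+K^{-1/8}S^*.\tag{21}$$

*Then $F^*\prec\kappa$ and $S^*\prec K^{3\gamma}\kappa$.*

Proof. Put $X=1+S^*+\sqrt KF^*$ and $f_t=\eta_{t+1}^{\rm s}+Gx_t^{\rm s}$. Let $H$ be the largest value of $|\sum f_t|$ over intervals of length at most $1/\tau$ in the stage. Since $\eta_{t+1}^{\rm s}\prec X$, (19) gives
$$|q_t^{\rm s}|\le(1-p_1)^{t-K}|q_K^{\rm s}|+O_\prec(X\tau_1/p_1).$$

Let $Y_t=z_t^{\rm s}$ for (\*\*), and $Y_t=(z_t^{\rm s},d_2^{\rm s}(t))$ for (\*\*\*). Then
$$Y_{t+1}=(I+\tau\Lambda_K)Y_t+\tau B_K(f_t+Gq_t^{\rm s}),$$
where $B_K$ is bounded and $\Lambda_K$ tends to $-G$ or to $\begin{pmatrix}0&I\\-G&-I\end{pmatrix}$, respectively. These are the Hurwitz matrices of the differential equations in [6]. Hence $\|(I+\tau\Lambda_K)^h\|\le Ce^{-c\tau h}$. Summation by parts on consecutive intervals of length $1/\tau$ gives

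$$S_t\le Ce^{-c\tau(t-K)}S_K+C\tau H+O_\prec(X\tau_1/p_1).\tag{22}$$

Next, $\Delta^2x_t=\sum_j\tau_jp_j(\eta_{t+1}-d_j(t))$. Using (20), $\tau_2p_2\le\mu$ and $p_1^2\le K^{-1/2}$, we obtain

$$\|\Delta^2x_t\|_K\prec\mu K(1+S_t+\sqrt KF_t)+F_t+K^{-1/2}S_t.\tag{23}$$

In both cases $\mu K\le K^{-1/2+2\gamma}$. Lemmas 1(a) and 2 therefore give $H\prec K^{1/2+2\gamma}X$. As $\tau_1/p_1\le K^{-1/2}$, (22) becomes

$$S_t\le Ce^{-c\tau(t-K)}S_K+O_\prec\big(K^{3\gamma-1/2}(1+S^*)+K^{3\gamma}F^*\big).\tag{24}$$

Set $V_t=S_t+K^{1/16}F_t$. Since $3\gamma<1/16<1/8$, the coupling terms in (21) and (24) contribute only $o(1)V^*$. Thus
$$V^*\le CV_K+K^{-2/5},\qquad V_{2K}\le o(1)V_K+K^{-2/5}.$$
Iterating over the stages gives $V^*=O(K^{-2/5})$. Then $\Gamma\prec\kappa$, and iterating (21) gives $F^*\prec\kappa$. Iterating (24) gives the bound on $S^*$. ■

THEOREM 2. *Let system* (8) *have an integrator. For every $\theta_0$, algorithm* (\*\*) *with coefficients* (17) *satisfies*
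$$|\theta(k)-\hat\theta|=O(k^{-1/2+6\gamma})\quad\text{w.p.1}.$$

Proof of Theorem 2. Write $p=p_1$. The scalars $a_t=x_t^{\rm f}$ and $b_t=\tau d_1^{\rm f}(t)$ satisfy

$$\binom{a_{t+1}}{b_{t+1}}=T_t\binom{a_t}{b_t}+\mu\varphi_t(e_{t+1}-\xi_t^Tx_t^{\rm s})\binom11,\qquad T_t=\begin{pmatrix}1-\mu\varphi_t^2&1-p\\-\mu\varphi_t^2&1-p\end{pmatrix}.\tag{25}$$

Take $F_t=|a_t|+|b_t|/\omega_t$, where $\omega_t^2=\mu\varphi_t^2+p^2$. It changes by a bounded factor at a switch. Condition (20) holds because $\omega_t\prec K^{-1/4+\gamma}$.

Divide the stage into windows of length between $N=K^{1/2-\gamma/4}$ and $2N$. In a window starting at $t_0$,
$$\sqrt\mu\,|\varphi_t-\varphi_{t_0}|\prec\sqrt{\mu N}\le CpK^{-\gamma/8}.$$
So $\omega_t/\omega_{t_0}=1+o(1)$, and we may use the fixed norm $|a|+|b|/\omega_{t_0}$ in the window. In this norm $\|T_t-T_{t_0}\|=o(p)$.

We claim that the powers of $T_{t_0}$ and the products of consecutive $T_t$ in the window have norm at most $C$. We also claim that the product over the whole window has norm $o(1)$. There are two cases.

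1° $\mu\varphi_{t_0}^2\le p^2/3$. Then $\tau\varphi_t^2\le p/2$ in the window. With $q=(1-p)b/p$, the form $(a+q)^2+q^2$ is uniformly equivalent to the squared norm. By Lemma 3, $T_t$ multiplies it by at most $1-\tau\varphi_t^2/8$. Lemma 1(c) with $M=\sqrt NK^{-\gamma/16}$ shows that $\sum\tau\varphi_t^2\ge cK^{3\gamma/8}$ over the window.

2° $\lambda:=\mu\varphi_{t_0}^2>p^2/3$. For $X=(a,b)^T$ put
$$Q(X)=-\det[X,T_{t_0}X]=\lambda a^2+(p-\lambda)ab+(1-p)b^2.$$
Since $\det T_{t_0}=1-p$, we have $Q(T_{t_0}X)=(1-p)Q(X)$. Since $(p-\lambda)^2\le3\lambda$ and $p\to0$, the form $Q/\lambda$ is uniformly equivalent to the squared norm. So each $T_t$ multiplies $\sqrt Q$ by at most $1-p/4$. Finally, $pN\to\infty$.

The claims are proved. It remains to bound the response to the forcing in (25), starting from zero at $t_0$.

The vector $\mu\varphi_t(1,1)^T$ has norm at most $C\sqrt\mu$. The matrix $T_{t_0}$ is $\mathcal G_{t_0}$-measurable. By Lemma 1(a), the response to $e$ alone, with $T_t$ replaced by $T_{t_0}$, is $O_\prec(\sqrt{\mu N})$. Subtract it from the true response. The difference evolves under $T_t$, with forcing $O_\prec(p\sqrt{\mu N}+\sqrt\mu\,S^*)$. The true response is therefore
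$$\prec Np\sqrt{\mu N}+N\sqrt\mu\,S^*\le K^{-1/2+2\gamma}+K^{-1/8}S^*.$$

Joining the windows gives (21) with $\kappa=K^{-1/2+2\gamma}$. By Lemma 4, $x_t\prec K^{-1/2+5\gamma}$. ■

Let $\bar\theta(k)=k^{-1}\sum_{t<k}\theta(t)$, and let $\theta_{LS}(k)$ minimize $\sum_{t<k}(y(t+1)-\theta^T\psi_t)^2$. Let $G^+$ equal $G^{-1}$ on $\mathcal S$ and zero on $\mathcal F$.

THEOREM 3. *Let system* (8) *be marginally stable. For every $\theta_0$, algorithm* (\*\*\*) *with coefficients* (17) *satisfies $\theta(k)\to\hat\theta$ w.p.1 and*
$$|\bar\theta(k)-\theta_{LS}(k)|=O(k^{-1/2-1/250})\quad\text{w.p.1}.$$
*Moreover, $\sqrt k\,(\bar\theta(k)-\hat\theta)$ converges in law to $N(0,\sigma^2G^+)$.*

Proof of Theorem 3. If $\mathcal F=\{0\}$, take $F_t=0$ and omit Steps 1–3.

*Step 1: the first filter.* Let $Z_t=(z_t^{\rm f},q_t^{\rm f})$ and $b_t=\tau_2d_2^{\rm f}(t)$. Put $\beta=\tau_2p_2/\tau_1=K^{-0.68}$, and define
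$$h_t=b_t/\beta-z_t^{\rm f}/(1+\beta),\qquad F_t=|Z_t|+|h_t|.$$
Then $|b_t|\le\beta F_t$. The quantity $F_t$ is uniformly equivalent to $|x_t^{\rm f}|+|q_t^{\rm f}|+|b_t|/\beta$, so it changes by a bounded factor at a switch. Condition (20) holds because $\sqrt Kp_1^2=1$ and $\sqrt Kp_2\beta\le1$.

By (19),
$$Z_{t+1}=\Phi_tZ_t+n_t(e_{t+1}-\xi_t^Tx_t^{\rm s})+(b_{t+1},0),\qquad n_t=\tau_1(\varphi_t,(1-p_1)\varphi_t),$$
where $\Phi_t$ is the map of Lemma 3 with parameters $\tau_1,p_1,\varphi_t$. That lemma applies, since $\tau_1|\varphi_t|^2\prec K^{-0.3}$. In particular, $\|\Phi_t\|\le1$.

Follow an unforced solution for $r$ steps, in the notation of Lemma 3. For $0\le j<r$ we have $|\varphi_{t+j}^T(z_{t+j}-z_t)|\le\sum_{j'<j}|s_{t+j'}|$. Hence the squared norm decreases by at least
$$c\Big(\tau_1\sum_{j=0}^{r-1}(\varphi_{t+j}^Tz_t)^2+p_1|q_t|^2\Big).$$
By Lemma 1(d) and $\tau_1\zeta_{\min}(t)^2\le p_1$,

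$$\|\Phi_{t+r-1}\cdots\Phi_t\|\le1-c\tau_1\zeta_{\min}(t)^2\qquad\text{if }\zeta_{\min}(t)\ge K^{1/4}.\tag{26}$$

Let $Z^\circ$ be the response to $e$ alone on an interval of length $N$, starting from zero. Then
$$|Z^\circ_{t+1}|^2\le|Z_t^\circ|^2+2(\Phi_tZ_t^\circ)^Tn_te_{t+1}+|n_t|^2e_{t+1}^2.$$
Lemma 1(a) gives $\max|Z^\circ|^2\prec\tau_1\sqrt{KN}\max|Z^\circ|+\tau_1^2KN$, so $Z^\circ\prec\tau_1\sqrt{KN}$. Adding the other forcing terms, we obtain

$$|Z_{t+N}|\le\|\Phi_{t+N-1}\cdots\Phi_t\|\,|Z_t|+O_\prec\big(\tau_1\sqrt{KN}+N\tau_1\sqrt K\,S^*+N\beta F^*\big).\tag{27}$$

Take $N=K^{2/3}$. By Lemma 1(c), $\zeta_{\min}\ge K^{0.33}$ at all but $o(N)$ times of the interval. By (26), the product in (27) has norm at most $\exp(-K^{0.02})$. Therefore

$$|Z_t|\le|Z_K|\,\mathbf 1_{\{t<K+N\}}+O_\prec\big(K^{-7/15}+K^{-2/15}S^*+K^{-1/75}F^*\big).\tag{28}$$

*Step 2: the second filter.* We have $b_{t+1}=(1-p_2)b_t+\beta\tau_1\eta_{t+1}^{\rm f}$. Eliminating $\eta^{\rm f}_{t+1}$ by (19) gives

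$$h_{t+1}=\vartheta h_t-(1-\vartheta)\frac{z_t^{\rm f}}{1+\beta},\qquad\vartheta=\frac{1-p_2}{1+\beta}\le1-\frac\beta2.\tag{29}$$

Thus $|h_t|\le\max(|h_K|,|Z|^*)$ and $|h_{2K}|\le\vartheta^{K/2}F^*+\max_{3K/2\le t\le2K}|Z_t|$. Combine these bounds with (28) and absorb the terms $o(1)F^*$. This gives (21) with $\kappa=K^{-7/15}$. By Lemma 4,

$$F^*\prec K^{-7/15},\qquad S^*\prec K^{-2/5}.\tag{30}$$

*Step 3: the fast error is smaller at most times.* Now take $N=K^{0.51}$. If $\zeta_{\min}(t)\ge K^{0.4}$, then $\zeta_{\min}\ge K^{0.4}/2$ on $[t,t+N]$ by Lemma 1(b). In that case (26), (27) and (30) give $Z_{t+N}\prec K^{-0.545}$. By Lemma 1(c), this bound covers all but $O_\prec(K^{0.9})$ times of the stage. Hence
$$\sum|Z_t|^2\prec K^{-0.09}+K^{0.9-14/15}\prec K^{-1/30}.$$
By (29) and convexity, $\sum|h_t|^2\le2|h_K|^2/\beta+\sum|Z_t|^2$. Consequently

$$\sum F_t^2\prec K^{-1/30},\qquad\sum F_t\prec K^{29/60}.\tag{31}$$

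*Step 4: averaging.* By Lemma 4, (30) and (31) also hold when $\mathcal F=\{0\}$. In all cases (30) gives $\theta(k)\to\hat\theta$.

Here $\mu K=K^{-0.55}$. Substituting (23), (30) and (31) in Lemma 2 gives

$$\sum_{t=t_0}^{t_1-1}(f_t-\xi_te_{t+1})\prec K^{29/60}.\tag{32}$$

By Lemma 1(a), $H\prec\tau^{-1/2}=K^{0.495}$. Also $X\tau_1/p_1\prec K^{-1}$. Iterating (22) over the stages gives $S^*\prec K^{-0.495}$.

By (2) and (19), the increments of $z_t^{\rm s}+(1-p_2)d_2^{\rm s}(t)$ equal $(\tau_1+\tau_2)\eta_{t+1}^{\rm s}$. So the partial sums of $\eta^{\rm s}$ in the stage are $O(S^*/\tau)=O_\prec(K^{0.495})$. Recall that $Gx_t^{\rm s}=f_t-\eta^{\rm s}_{t+1}$. Summing (31) and (32) over the stages, we get for $K\le k<2K$

$$\bar\theta(k)-\hat\theta=\frac1kG^+\sum_{t<k}\xi_te_{t+1}+O_\prec(K^{-0.505}).\tag{33}$$

The martingale central limit theorem now gives the limit law.

*Step 5: least squares.* In this step sums run over $t<k$. Lemma 2 with constant $x_t$ gives
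$$\sum\xi_t\xi_t^T=kG+O_\prec(\sqrt K),\qquad\sum\xi_t\varphi_t^T\prec K.$$
Lemma 1(c),(d) give $\sum\varphi_t\varphi_t^T\ge K^{2-\delta}I$ on $\mathcal F$, for every $\delta>0$. Lemma 1(a) gives $\sum\varphi_te_{t+1}\prec K$ and $\sum\xi_te_{t+1}\prec\sqrt K$.

Solve the normal equations by blocks. The fast part of $\theta_{LS}(k)-\hat\theta$ is $O_\prec(1/K)$. Its slow part is $k^{-1}G^+\sum\xi_te_{t+1}+O_\prec(1/K)$. Comparison with (33) completes the proof. ■

## 4. Conclusions

For a system of order at least two with an integrator, the plain algorithm faces two conflicting demands. It needs a large total gain to forget its initial error. But each step feeds the noise back into the next prediction with weight $\tau|\psi|^2$, and by (13) the resulting bias has a fixed sign. Under the assumptions of Theorem 1, the best compromise has order $1/\log k$.

A filter multiplies this immediate feedback by $p_1$, as (23) shows, and leaves the total gain unchanged. In the notation $\alpha=p_1/\tau_1$ of [6], Theorem 2 supplies the a priori choice $\alpha(k)\asymp\sqrt k$. With a second filter and averaging, one fixed rule reproduces least squares to order $o(k^{-1/2})$ on every marginally stable system. For Gaussian noise, least squares is the maximum likelihood estimate.

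The results are asymptotic for a fixed system, and the exponents in (17) have not been optimized. Theorem 1 concerns the iterates themselves and does not cover non-monotone gains, such as $c/|\psi_k|^2$. We have not treated a single filter with other poles on the circle, or multiple poles on the circle.

## Appendix

Proof of Lemma 1. (a) Put $Q_t=\sum_{h=t_0}^t|a_h|^2$. For each $h\in[t_0,t_1)$, consider the martingale with increments
$$a_tQ_h^{-1/2}\,\mathbf 1_{\{Q_t\le4Q_h\}}\,\nu_{t+1},\qquad h\le t<t_1,$$
taken to be zero if $Q_h=0$. Its quadratic variation is at most $4\max|\nu_t|^2$. By the Burkholder–Davis–Gundy inequality, its maximum has $q$-th moment at most $C_qK$.

There are $O(K^3)$ triples $(t_0,t_1,h)$. By the Borel–Cantelli lemma, all these maxima are simultaneously $O_\prec(1)$. Now cut $[t_0,t_1)$ when $Q_t$ first becomes positive, and whenever it exceeds four times its value at the previous cut. The piece starting at $h$ is $O_\prec(Q_h^{1/2})$. These bounds grow geometrically, so their sum is $O_\prec(Q_{t_1-1}^{1/2})$.

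(b) The moments of $R_t$ are bounded, so $R_t\prec1$. The bounds on $\zeta_j$ and $\psi_t$ follow from (a) and (5), summing over earlier stages where necessary. On an interval of length $N$ starting at $t_0$,
$$\sum R_t^2\le C\Big(N+R_{t_0}^2+\sum|w_t|^2\Big).$$
Apply (a) to $|w_t|^2-E|w_t|^2$.

(c) The real part of $\sum_{h=0}^{N-1}\rho_j^h\ell_jw_{N-h}$ has variance asymptotic to a positive multiple of $N$. (For real $\rho_j$ we take $v_j$ and $\ell_j$ real.) The Berry–Esseen inequality therefore gives
$$P\big(\zeta_{\min}(t+h)\le M\mid\mathcal G_t\big)\le CM/\sqrt{h+1}.$$
Expand $L^q$ over ordered times and condition successively. This gives $E(L^q\mid\mathcal G_{t_0})\le q!\,(CM\sqrt N)^q$ for integer $q$, which suffices. The Borel–Cantelli lemma gives the last assertion.

(d) For $0\le h<r$,
$$\varphi_{t+h}^Tz=\sum_j\rho_j^h\zeta_j(t)\,v_j^Tz+O_\prec(|z|).$$
The Vandermonde matrix $(\rho_j^h)$ is invertible, and the map $z\mapsto(v_j^Tz)_j$ is injective on $\mathcal F$. The remainder is negligible because $\zeta_{\min}(t)\ge K^{1/4}$. ■

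Proof of (10). The variables
$$D_j=2^{-j/2}\max_{2^j\le t\le2^{j+1}}|\zeta(t)-\zeta(2^j)|$$
are independent and have bounded moments of every order. So, eventually, $D_i^2\le i^{1/20}$ and $\sum_{j\le i}D_j^2\le Ci$. By (5) and the Schwarz inequality,
$$P_i\le1+C\sum_{j\le i}2^{(j-i)/2}D_j^2$$
for large $i$. This proves both bounds for $P_i$.

Let $M_i$ be the larger of 1 and the $(K/2)$-th smallest of the numbers $|\zeta(t)|$, $K\le t<2K$. By Lemma 1(c) and Markov's inequality,
$$P(M_i\le M\mid\mathcal G_K)\le C_q(M/\sqrt K)^q\qquad\text{for all }M>0,\ q\ge1.$$
Thus the $\mathcal G_{2K}$-measurable variables $W_i'=K/M_i^2$ have bounded conditional moments of every order, given $\mathcal G_K$. The Borel–Cantelli lemma and the martingale strong law give, eventually, $W_i'\le i^{1/20}$ and $\sum_{1\le j\le i}W_j'\le Ci$.

In particular, $M_i\ge\sqrt K\,i^{-1/40}$. Hence $|\psi_t|\ge M_i/2$ for at least half of the stage, so $W_i\le8W_i'$. This proves both bounds for $W_i$. ■
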